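\documentclass[10pt,a4paper,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\RW}{\mathsf{W}}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Qat}{\mathcal{Q}}
\newcommand{\RRCO}{\mathscr{R}_{\mathrm{CO}}}
\newcommand{\RACO}{R_{\mathrm{ACO}}}
\newcommand{\RNCO}{R_{\mathrm{NCO}}}

\begin{document}

\title{The Price of a Small Field in Non-asymptotic Communication for Omniscience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
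In communication for omniscience (CO), $n$ users broadcast until each of them knows the whole source. For a finite linear source over $\F_q$, the minimum integral sum-rate is attained by a linear code if $q>n$, but not in general. We show that over every finite field, without packet-splitting and with zero error, $\log_q n+O(1+\sqrt{\log_q n})$ extra transmissions are enough. This is the total over all users, and it does not depend on the number of packets. The leading term is optimal: some linear sources force it on every zero-error protocol, and some coded cooperative data exchange systems force it on every linear code. The code is produced by a randomized polynomial-time algorithm that computes no rate vector and minimizes no submodular function. Its analysis gives a small-field version of Lov\'asz's theorem that generic sections realize the Dilworth truncation. We also attain the minimum weighted sum-rate up to the cost of $O(1+\log_q n)$ transmissions by the cheapest user.
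\end{abstract}

\section{Introduction}

Csisz\'ar and Narayan \cite{CN} introduced communication for omniscience (CO). Each of $n$ users holds one part of a correlated source, and they talk over a noiseless broadcast channel until everybody holds all of it. In coded cooperative data exchange (CCDE) \cite{RSS}, the parts are sets of packets. More generally, in a finite linear source they are linear combinations of packets over a field $\F_q$. The asymptotic CO problem asks for the least sum of real rates that satisfy the Slepian-Wolf constraints. The non-asymptotic problem asks for integral rates, and is meant to describe systems in which packets cannot be split.

Both rate problems are well understood. Ding \emph{et al.} \cite{Ding16,Ding18} solve them by a sequence of Dilworth truncations on a fused user set, and a faster method is given in \cite{Ding19}. The integral minimum is the real minimum rounded up, so forbidding packet-splitting appears to cost less than one transmission. However, a rate vector still has to be turned into a code. The constructions in \cite{SSBR,CW,Milo} do this over a field that grows with $n$; the condition $q>n$ is enough \cite{CH}. The one-shot secret key formulas in \cite{CH,CKVZ} rest on the same codes. Over a fixed field one can code across many source samples \cite{Chan11}, but that is packet-splitting again.

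This leaves open what can be done in the system as it is given, for example when the packets are bits or can only be combined by XOR. Binary codes are optimal if each packet is held by exactly two users \cite{NN}. In general they are not, and finding the best linear code over a given field is NP-hard even with one sender \cite{RCS}. The usual random coding argument adds a margin to the rate of every user, which costs $O(n\log n)$ extra transmissions. A loss of order $n$ is unavoidable if the users choose their binary combinations independently (Example~\ref{ex:indep}). We know of no earlier general bound on the loss that is sublinear in $n$.

In this paper, we show that the worst-case loss over linear sources is $\log_q n+O(1+\sqrt{\log_q n})$. The upper bound is attained by a nested kernel (NK) algorithm, in which the users share one random subspace and broadcast what they know of it. Lov\'asz \cite{Lov} proved that cutting a family of subspaces by a generic hyperplane realizes the Dilworth truncation, and Raz and Wigderson \cite{RW} treat higher codimension. Generic subspaces need not exist over a small field. We prove that a uniformly random subspace is a substitute once its codimension is lowered by about $\log_q n$. The proof uses the fusion of users from \cite{Ding16} as the step of an induction on the failure probability. We then extend the result to the minimum weighted sum-rate problem. Finally, we give converses with the same leading term, both for linear sources and, among linear codes, for CCDE.

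\section{System Model}

Let $V=\{1,\dotsc,n\}$, $n\ge2$, be the user set, and let $\RW$ be uniformly distributed on $\F_q^m$. We identify a vector $v\in\F_q^m$ with the symbol $v^\intercal\RW$. In a \emph{finite linear source}, user $i$ observes the symbols in a subspace $Z_i\subseteq\F_q^m$. Write $Z_X=\sum_{i\in X}Z_i$ and assume $Z_V=\F_q^m$. In $q$-ary units, the entropy of $X\subseteq V$ is $H(X)=\dim Z_X$. Every user has to recover $\RW$, and every transmission is heard by all users without error.

For a rate vector $\rv_V=(r_i\colon i\in V)$, let $r(X)=\sum_{i\in X}r_i$. The region $\RRCO(V)$ consists of the real vectors that satisfy the Slepian-Wolf constraints \cite{CN}
\begin{equation}\label{eq:SW}
 r(X)\ge H(V)-H(V\setminus X),\quad\forall X\subsetneq V.
\end{equation}

\subsection{Asymptotic, Non-asymptotic and Fixed-field Models}

Let $\RACO(V)$ be the minimum of $r(V)$ over $\RRCO(V)$, and let $\RNCO(V)$ be the minimum over its integral points. Both depend on $H$ only.

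In a \emph{linear code}, user $i$ broadcasts $r_i$ symbols from $Z_i$. If $F$ is the span of all broadcast vectors, the code attains omniscience exactly when
\begin{equation}\label{eq:omni}
 Z_j+F=Z_V,\quad\forall j\in V.
\end{equation}
Nothing is gained by adding earlier transmissions to a symbol, since all users can subtract them. Let $R_q(V)$ be the least $r(V)$ of a linear code that satisfies \eqref{eq:omni}. Its rates obey \eqref{eq:SW}, so $R_q(V)\ge\RNCO(V)$. We study the worst-case loss
\[
 \Delta_q(n)=\sup\,\big(R_q(V)-\RNCO(V)\big),
\]
where the supremum is over all $m$ and all linear sources over $\F_q$ with $n$ users.

\subsection{CCDE Systems}

A CCDE system is a linear source in which each $Z_i$ is spanned by unit vectors. The coordinates of $\RW$ are the packets. For $q=2$, a linear code sends XORs of whole packets.

\begin{example}\label{ex:main}
Let there be four binary packets $a,b,c,d$. Users $1,\dotsc,6$ hold the pairs $ab,ac,ad,bc,bd,cd$, and user $7$ holds everything (cf.\ \cite{RCS,CH}). Then $\RNCO(V)=2$. A linear code with two transmissions would need four pairwise independent vectors in $\F_2^2$, and there are only three. The symbols $a+b$, $a+c$, $a+d$ attain omniscience, so $R_2(V)=3$.
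\end{example}

\section{Preliminaries}

This section states the known facts about partitions that we use.

\subsection{Minimum Sum-rate}

Let $\Pi(X)$ be the set of partitions of $X$ into nonempty blocks. The multivariate mutual information is
\[
 I(V)=\min_{\Pat\in\Pi(V)\colon|\Pat|\ge2}\frac{\sum_{C\in\Pat}H(C)-H(V)}{|\Pat|-1}.
\]
We have $\RACO(V)=H(V)-I(V)$ \cite{CN,CZ} and $\RNCO(V)=\lceil\RACO(V)\rceil$ \cite{Ding16,Ding18}. Hence
\begin{equation}\label{eq:RNCO}
 \RNCO(V)=m-\lfloor I(V)\rfloor .
\end{equation}

\subsection{Dilworth Truncation}

For nonempty $X\subseteq V$, let $f_\lambda(X)=H(X)-\lambda$. This is the function $f^{\#}_\alpha$ of \cite{Ding16} with $\alpha=H(V)-\lambda$. Its Dilworth truncation is
\begin{equation}\label{eq:Dil}
 \hat f_\lambda(X)=\min_{\Pat\in\Pi(X)}\sum_{C\in\Pat}f_\lambda(C).
\end{equation}
Since $H$ is submodular, \eqref{eq:Dil} has a coarsest minimizer, which every minimizer refines \cite{Nar}.

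For a subspace $N$, let
\[
 Y_X(N)=\sum_{i\in X}(Z_i\cap N).
\]
If $N$ has codimension $k$ and is in general position, and all $Z_i$ have dimension above $k$, then $\dim Y_X(N)=\hat f_k(X)$ \cite{Lov,RW}. This motivates our algorithm, but the proofs do not use it.

\section{Algorithm}\label{sec:algo}

The NK algorithm is given in Algorithm~\ref{algo:NK}. The users share a random increasing chain of subspaces $N_m\subseteq\dotsb\subseteq N_0=\F_q^m$. In round $k$ they run Algorithm~\ref{algo:sweep}, in which each user broadcasts the part of $N_k$ that it observes and that is not yet public. The broadcast vectors are linearly independent, and after round $k$ they span $Y_V(N_k)$. Round $0$ makes everything public, so the output always attains omniscience. Only its length is random.

\begin{algorithm}[t]
\small
\caption{Nested Kernel (NK) Algorithm}\label{algo:NK}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
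\Input{subspaces $Z_1,\dotsc,Z_n$ that span $\F_q^m$}
\Output{a linear code that attains omniscience}
draw independent uniform linear forms $\varphi_1,\dotsc,\varphi_m$ on $\F_q^m$\;
$F\leftarrow\{0\}$\;
\For{$k=m,m-1,\dotsc,0$}{
 $N_k\leftarrow\{v\colon\varphi_1(v)=\dotsb=\varphi_k(v)=0\}$\;
 $F\leftarrow\text{Sweep}(N_k,F)$\;
 \lIf{\eqref{eq:omni} holds}{stop}
}
\end{algorithm}

\begin{algorithm}[t]
\small
\caption{Sweep$(N,F)$}\label{algo:sweep}
\For{$i=1,\dotsc,n$}{
 \While{there is $v\in(Z_i\cap N)\setminus F$}{
  user $i$ broadcasts $v$\;
  $F\leftarrow F+\langle v\rangle$\;
 }
}
return $F$\;
\end{algorithm}

Throughout the paper,
\begin{equation}\label{eq:L}
\begin{aligned}
 g&=\big\lceil\sqrt{\log_q n}\,\big\rceil+3,\\
 L&=\min\big\{5n,\ 10^4g^4q^{2g+2}\big\}.
\end{aligned}
\end{equation}
The first term of $L$ is the smaller one for moderate $n$. The second shows that $\log_qL=O(1+\sqrt{\log_q n})$. All constants in $O(\cdot)$ are absolute.

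\subsection{Minimum Sum-rate}

\begin{theorem}\label{theo:main}
For every finite linear source over $\F_q$ with $n$ users and every integer $t\ge0$, the number of transmissions of the NK algorithm satisfies
\[
 \Pr\big[r(V)>\RNCO(V)+t\big]<nLq^{-t}.
\]
In particular, $R_q(V)\le\RNCO(V)+\lceil\log_q(nL)\rceil$. Moreover,
\[
 \lfloor\log_q n\rfloor-2\le\Delta_q(n)\le\log_q n+O\big(1+\sqrt{\log_q n}\big).
\]
\end{theorem}

The upper bounds follow from the next theorem, which is proved in Appendix~\ref{app:kernel}.

\begin{theorem}\label{theo:kernel}
Consider a finite linear source over $\F_q$ with $n$ users. Let $k\ge0$ and $\lambda\le I(V)$ be integers, and let $\varphi\colon\F_q^m\to\F_q^k$ be a uniformly random linear map. With probability at least $1-(n-1)Lq^{k-\lambda}$, we have $\varphi(Z_i)=\F_q^k$ for all $i\in V$ and $Y_V(\ker\varphi)=\ker\varphi$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
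Let $\lambda=\lfloor I(V)\rfloor$ and $k=\lambda-t$, so that $\RNCO(V)+t=m-k$ by \eqref{eq:RNCO}. The algorithm never sends more than $m$ symbols, so we may assume $k\ge0$. Suppose the event in Theorem~\ref{theo:kernel} holds for $\varphi=(\varphi_1,\dotsc,\varphi_k)$. Then $Y_V(N_k)=N_k$ has dimension $m-k$, and $Z_j+N_k=\F_q^m$ for all $j$. The algorithm therefore stops by round $k$, after at most $m-k$ transmissions. For $t=\lceil\log_q(nL)\rceil$ this has positive probability. The lower bound on $\Delta_q(n)$ is trivial for $n<q^2$ and is Theorem~\ref{theo:conv}(a) otherwise.
\end{IEEEproof}

\begin{example}
In Example~\ref{ex:main}, run Sweep from $F=\{0\}$ with $N$ the subspace of even-weight vectors. Users $1,2,3$ broadcast $a+b$, $a+c$, $a+d$. These span $N$, so the other users stay silent. Each user holds a vector outside $N$ and recovers all four packets.
\end{example}

The next example shows why the random choice is shared.

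\begin{example}\label{ex:indep}
Let all users hold a large common set of packets, and let each hold one further packet that nobody else has. Then $\RNCO(V)=n$. Suppose each transmission is an independent uniform combination of what the sender knows, as in the large-field algorithm of \cite{SSBR}. Every user has to transmit until its own packet gets a nonzero coefficient. Under any schedule this takes at least $nq/(q-1)$ transmissions on average, which is $2n$ for $q=2$. The NK algorithm takes $n+O(\log n)$ on average.
\end{example}

Theorem~\ref{theo:main} has two direct consequences. First, splitting each packet into $c$ chunks multiplies $H$ by $c$ and leaves $n$ unchanged. So, for every $c$, a linear code over $\F_q$ has normalized sum-rate at most $\RACO(V)+(\log_q(nL)+2)/c$. Second, after omniscience, a basis of a complement of $F$ gives symbols that are known to all users, uniform and independent of the transmissions. So one sample of the source yields a perfect secret key of at least $\lfloor I(V)\rfloor-\lceil\log_q(nL)\rceil$ symbols.

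\subsection{Dilworth Truncation over a Small Field}

Theorem~\ref{theo:kernel} extends to sets of users on which no condition is imposed. The proof is in Appendix~\ref{app:Dil}.

\begin{corollary}\label{cor:Dil}
Let $X\subseteq V$ be nonempty, let $k\ge0$ and $\lambda$ be integers, and let $\varphi$ be as in Theorem~\ref{theo:kernel}. With probability at least $1-(|X|-1)Lq^{k-\lambda}$,
\[
 \dim Y_X(\ker\varphi)\ge\hat f_\lambda(X)+\lambda-k.
\]
\end{corollary}

\section{Minimum Weighted Sum-rate Problem}

Let a transmission by user $i$ cost $w_i$, and number the users so that $0\le w_1\le\dotsb\le w_n$. As in \cite{Ding16}, the users are processed in this order. The whole loss can then be charged to user $1$.

\begin{theorem}\label{theo:weight}
Consider a finite linear source over $\F_q$ and any real vector $\rv_V\in\RRCO(V)$. Let $t=\lceil\log_q(n^2L)\rceil$, $\lambda=m-r(V)$ and $k=\max\{0,\lfloor\lambda\rfloor-t\}$. Let $\varphi\colon\F_q^m\to\F_q^k$ be a uniformly random linear map. With probability at least $1/2$, the call $\mathrm{Sweep}(\ker\varphi,\{0\})$ attains omniscience with rates $\rv'_V$ such that $r'(V)\le r(V)+t+1$ and
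\[
 \wv_V^\intercal\rv'_V\le\wv_V^\intercal\rv_V+(t+1)w_1 .
\]
\end{theorem}

\begin{IEEEproof}
Let $V_i=\{1,\dotsc,i\}$, so that $r'(V_i)=\dim Y_{V_i}(\ker\varphi)$. We show that, with probability at least $1/2$, omniscience is attained and
\begin{equation}\label{eq:prefix}
 r'(V_i)\ge r(V_i)+\lambda-k
\end{equation}
for all $i$, with equality for $i=n$.

By \eqref{eq:SW}, $r(C)\le H(C)-\lambda$ for every nonempty $C$. If $k=0$, then $r'(V_i)=H(V_i)$ and the claim always holds. Let $k>0$. Summing over the blocks of a partition of $V_i$ gives
\[
 r(V_i)+\lambda\le\hat f_{\lfloor\lambda\rfloor}(V_i)+\lfloor\lambda\rfloor .
\]
Also $\lambda\le I(V)$, since $r(V)\ge\RACO(V)$. With the integer $\lfloor\lambda\rfloor$, apply Corollary~\ref{cor:Dil} to $V_1,\dotsc,V_{n-1}$ and Theorem~\ref{theo:kernel} to $V$. The total failure probability is at most $\binom n2Lq^{-t}\le1/2$, which proves the claim.

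Substituting \eqref{eq:prefix} into
\[
 \wv_V^\intercal\rv'_V=w_nr'(V)-\sum_{i<n}(w_{i+1}-w_i)r'(V_i)
\]
gives $\wv_V^\intercal\rv'_V\le\wv_V^\intercal\rv_V+(\lambda-k)w_1$. Finally, $\lambda-k<t+1$.
\end{IEEEproof}

One may take for $\rv_V$ the cheapest vector of minimum sum-rate, which is computed in \cite{Ding16}, or the cheapest vector in all of $\RRCO(V)$. Only its sum is needed to run Sweep.

\section{Converse and Complexity}

By a \emph{protocol} we mean a fixed number of transmissions of one symbol each. The sender is determined by the earlier transmissions. The symbol is an arbitrary function of those transmissions and the sender's observation.

\begin{theorem}\label{theo:conv}
Let $n\ge q^2$ and $e=\lceil\sqrt{\log_q n}\,\rceil$.
\begin{enumerate}[(a)]
\item There is a linear source over $\F_q$ with $n$ users and $\RNCO(V)\le2$ on which every zero-error protocol for omniscience needs at least $\lfloor\log_q n\rfloor$ transmissions.
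\item There is a CCDE system over $\F_q$ with $n$ users and
\[
 R_q(V)\ge\RNCO(V)+\lfloor\log_q n\rfloor-6e .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $m=\lfloor\log_q n\rfloor$. Give each user a hyperplane of $\F_q^m$, so that every hyperplane occurs. Assigning rate $1$ to two users with different hyperplanes satisfies \eqref{eq:SW}. For any two values $y\ne y'$ of $\RW$, the user who holds $(y-y')^\perp$ makes the same observation on both. So the two values must lead to different transcripts, and there are $q^m$ transcripts.

(b) We may assume $\lfloor\log_q n\rfloor>6e$. Let $\rho=\lfloor\log_q n\rfloor-4e-1$ and $m=eq^e$. Then $\binom me\ge q^{e^2}\ge2q^\rho$. User $1$ holds all packets. Every other user independently draws two independent uniform $e$-sets $D,D'$ of packets and holds the packets outside $D\cup D'$. Assigning rate $2e$ to user $1$ satisfies \eqref{eq:SW}, so $\RNCO(V)\le2e$.

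Fix a $\rho\times m$ matrix $G$ whose rows are the broadcast vectors, and let $\chi_D$ be the characteristic vector of $D$. The vectors $G\chi_D$ and $G\chi_{D'}$ are independent and identically distributed in $\F_q^\rho$. So they coincide with probability at least $q^{-\rho}$, whereas $\Pr[D=D']\le q^{-\rho}/2$. If they coincide and $D\ne D'$, the user cannot tell $\RW=\chi_D$ from $\RW=\chi_{D'}$. Hence the probability that some $G$ serves all users is at most
\[
 q^{\rho m}\exp\big(-(n-1)q^{-\rho}/2\big).
\]
Using $\rho\le e^2$, $\ln q\le q$ and $e\le q^e/2$, we get
\[
 2\rho mq^\rho\ln q\le2e^3q^{-3e}n\le n/4<n-1 .
\]
The probability is thus below $1$, and some system has $R_q(V)\ge\rho+1$.
\end{IEEEproof}

The source in (a) also shows that the loss in key length has the right leading term. If the users agree on a key with zero error, any two values of $\RW$ with the same transcript give the same key, because some user cannot tell them apart. So the key is public, although $I(V)\ge\lfloor\log_q n\rfloor-2$.

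The NK algorithm has at most $m+1$ rounds, and in each round a user performs $O(m^3)$ field operations of Gaussian elimination. The total is $O(nm^4)$, with no submodular function minimization. Summing the tail bound in Theorem~\ref{theo:main} shows that the expected number of transmissions is at most $\RNCO(V)+\lceil\log_q(nL)\rceil+2$. If the subspaces are known in advance, the code can be computed before any symbol is sent. The algorithm can also be run with each user knowing only its own subspace and the shared forms. In that case the coefficient vectors and a stopping signal have to be communicated as well, and these are not counted in $r(V)$.

\section{Conclusion}

For finite linear sources, the worst-case price of coding over $\F_q$ without packet-splitting is $(1+o(1))\log_q n$ transmissions as $\log_q n\to\infty$. The minimum sum-rate computed by the existing algorithms is therefore accurate up to a logarithmic additive term even for XOR codes. We have not determined the second-order term, which for $\Delta_q(n)$ lies between $-3$ and $O(1+\sqrt{\log_q n})$. Our construction is randomized, and the converse for CCDE covers linear codes only.

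\appendices

\section{Proof of Theorem~\ref{theo:kernel}}\label{app:kernel}

Fix $q$, $n$ and $k$, and let $g$ be as in \eqref{eq:L}. In the appendices, a \emph{source} is any family $Z=(Z_i\colon i\in V)$ of $s=|V|\le n$ subspaces of a finite-dimensional space $\mathcal E$ over $\F_q$. The map $\varphi\colon\mathcal E\to\F_q^k$ is uniformly random. Write $h_i=\dim Z_i$ and $Z_{ij}=Z_i\cap Z_j$.

The proof is an induction with two moves: fuse some users, or let one user broadcast one vector. Once no proper subset is worth fusing, a broadcast does harm only through the individual users who already know the vector. Paying for each such user directly gives the term $5n$ in \eqref{eq:L}. For the other term, we show that either some user can nearly avoid all the others, or a constant fraction of the users can be fused cheaply.

\subsection{Motions}

A \emph{motion} is a tuple $p=(p_i\colon i\in V)$ of linear forms on $\F_q^k$ for which some linear form $x$ on $\mathcal E$ satisfies
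\[
 x=p_i\circ\varphi\ \text{ on }Z_i,\quad\forall i\in V.
\]
We call $x$ a \emph{witness}. The motions form a vector space that contains the constant tuples. We call $\varphi$ \emph{rigid} for $Z$ if there are no other motions. The language is borrowed from body-and-bar frameworks \cite{Whi}. Let
\[
 \beta(Z)=q^{-k}\Pr[\varphi\text{ is not rigid for }Z].
\]
Then $\beta(Z)\le1$, and $\beta(Z)=0$ if $s=1$.

A form on $Z_i$ factors through $\varphi$ exactly when it vanishes on $Z_i\cap\ker\varphi$. So the witnesses are exactly the forms that vanish on $Y_V(\ker\varphi)$.

\begin{lemma}\label{lem:rigid}
If $s\ge2$ and $\varphi$ is rigid, then $\varphi(Z_i)=\F_q^k$ for all $i$, and $Y_V(\ker\varphi)=Z_V\cap\ker\varphi$.
\end{lemma}

\begin{IEEEproof}
If a nonzero form $p_i$ vanished on $\varphi(Z_i)$, setting all other $p_j$ to zero would give a nonconstant motion with witness $0$. Next, a form that vanishes on $Y_V(\ker\varphi)$ is the witness of a constant motion, so it vanishes on $Z_V\cap\ker\varphi$. This gives $Y_V(\ker\varphi)\supseteq Z_V\cap\ker\varphi$, and the reverse inclusion is clear.
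\end{IEEEproof}

It is therefore enough to prove that, for $2\le s\le n$ and every integer $\lambda\le I(V)$,
\begin{equation}\label{eq:goal}
 \beta(Z)\le(s-1)Lq^{-\lambda}.
\end{equation}

For $\Qat\in\Pi(V)$, the \emph{fused} source is $Z^\Qat=(Z_C\colon C\in\Qat)$. We write $Z^C$ if only the set $C$ is fused, and $Z|_C$ for $(Z_i\colon i\in C)$. For $v\ne0$, let $Z/v$ be the image of $Z$ in $\mathcal E/\langle v\rangle$. Its entropy function is
\begin{equation}\label{eq:quot}
 H'(C)=H(C)-\mathbf 1[v\in Z_C].
\end{equation}
Let $J(v)=\{j\colon v\in Z_j\}$ and $\nu(v)=|J(v)|-1$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}[(a)]
\item For every subspace $U$, we have $\Pr[\varphi(U)\ne\F_q^k]\le q^{k-\dim U}$.
\item If $\varphi(Z_{ij})=\F_q^k$, every motion has $p_i=p_j$.
\item Suppose that, outside an event of probability at most $q^k\epsilon$, every motion is constant on each block of $\Qat$. Then $\beta(Z)\le\epsilon+\beta(Z^\Qat)$. In particular, $\beta(Z)\le\beta(Z|_C)+\beta(Z^C)$.
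\item Let $A\subseteq Z_i\setminus\{0\}$ be a nonempty affine subspace, and let $v$ be uniform on $A$. Then
\[
 \beta(Z)\le q^{-\dim A}+\E_v\,\beta(Z/v).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Each nonzero form on $\F_q^k$ vanishes on $\varphi(U)$ with probability $q^{-\dim U}$.

(b) The form $(p_i-p_j)\circ\varphi$ vanishes on $Z_{ij}$.

(c) A motion that is constant on each block is a motion of $Z^\Qat$ with the same witness. Also, a motion restricts to a motion of $Z|_C$.

(d) Let $\mathcal B$ be the event that $\varphi$ is not rigid for $Z$. Let $\mathcal G$ be the event that $\varphi$ maps the direction space of $A$ onto $\F_q^k$. On $\mathcal G$, exactly a fraction $q^{-k}$ of $A$ lies in $\ker\varphi$. For each fixed $v\ne0$, we also have $\Pr[\varphi(v)=0]=q^{-k}$. Hence
\begin{align*}
 \Pr[\mathcal B\cap\mathcal G]&=q^k\,\E_v\Pr[\mathcal B\cap\mathcal G\cap\{\varphi(v)=0\}]\\
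 &\le\E_v\Pr[\mathcal B\mid\varphi(v)=0].
\end{align*}
Given $\varphi(v)=0$, the induced map on $\mathcal E/\langle v\rangle$ is uniform. Since $v\in Z_i$, every witness has $x(v)=p_i(\varphi(v))=0$, so every motion of $Z$ is a motion of $Z/v$. Thus $\Pr[\mathcal B\mid\varphi(v)=0]\le q^k\beta(Z/v)$. Part (a) bounds the probability that $\mathcal G$ fails.
\end{IEEEproof}

\subsection{Levels}

We let the threshold $\lambda$ vary from user to user. Given integer \emph{levels} $\ell=(\ell_i\colon i\in V)$, define for nonempty $C$
\begin{gather*}
 \ell_C=\min_{i\in C}\ell_i,\qquad\Lambda(C)=\sum_{i\in C}\ell_i-\ell_C,\\
 T(C)=\sum_{i\in C}h_i-H(C),\qquad\sigma(C)=\Lambda(C)-T(C).
\end{gather*}
The function $\sigma$ vanishes on singletons. Since $\Lambda(C)$ is the sum of the $|C|-1$ largest levels in $C$, it is nondecreasing in each level, and it drops by at most one when one level drops by one. For every $\Pat\in\Pi(V)$,
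\begin{multline}\label{eq:slack}
 \sum_{C\in\Pat}\big(H(C)-\ell_C\big)-\big(H(V)-\ell_V\big)\\
 =\sum_{C\in\Pat}\sigma(C)-\sigma(V).
\end{multline}
Call $\ell$ \emph{admissible} if \eqref{eq:slack} is nonnegative for all $\Pat$. The constant levels $\lambda$ are admissible exactly when $\lambda\le I(V)$. Call an admissible $\ell$ \emph{reduced} if $\sigma(C)\ge1$ whenever $2\le|C|<s$. We use two potentials,
\[
 \Psi(\ell)=\sum_{i\in V}q^{-\ell_i}-q^{-\ell_V},\qquad\Gamma(Z)=\sum_{i\in V}q^{-h_i}.
\]

\begin{lemma}\label{lem:levels}
Let $s\ge2$.
\begin{enumerate}[(a)]
\item If $\sigma(V)\le0$ and $\sigma(C)\ge0$ for all nonempty $C\subsetneq V$, then $\ell$ is admissible.
\item If $\ell$ is admissible, then $\sigma(V)\le0$ and $h_i\ge\ell_i$ for all $i$. Moreover, $\ell^\Qat=(\ell_C\colon C\in\Qat)$ is admissible for $Z^\Qat$.
\item If $\ell$ is admissible but not reduced, there is $C$ with $2\le|C|<s$ such that $\ell|_C$ is admissible for $Z|_C$. For constants $c_1,c_2\ge0$, if the bound $\beta\le c_1\Psi-c_2\Gamma$ holds for $(Z|_C,\ell|_C)$ and $(Z^C,\ell^C)$, then it holds for $(Z,\ell)$.
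\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Part (a) is immediate from \eqref{eq:slack}. For (b), the partition into singletons gives $\sigma(V)\le0$. The partition $\{\{i\},V\setminus\{i\}\}$ gives $h_i\ge\ell_i$, because $H(V\setminus\{i\})\le H(V)$ and $\ell_{V\setminus\{i\}}\ge\ell_V$. The conditions for $\ell^\Qat$ are those for $\ell$ at the partitions coarser than $\Qat$.

For (c), take an inclusion-minimal $C$ with $2\le|C|<s$ and $\sigma(C)\le0$, and apply (a) to $Z|_C$. We have $\Psi(\ell|_C)+\Psi(\ell^C)=\Psi(\ell)$ and $\Gamma(Z|_C)+\Gamma(Z^C)\ge\Gamma(Z)$. Now use Lemma~\ref{lem:rules}(c).
\end{IEEEproof}

Both inductions below are on the pair $(s,H(V))$ in lexicographic order. The two sources in Lemma~\ref{lem:levels}(c) have between $2$ and $s-1$ users, so only reduced levels need attention.

\subsection{The First Bound}

\begin{proposition}\label{prop:first}
If $2\le s\le n$ and $\lambda\le I(V)$ is an integer, then
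\[
 \beta(Z)\le5n(s-1)q^{-\lambda}-2n\Gamma(Z).
\]
\end{proposition}

\begin{IEEEproof}
Denote the right side by $b$. We may assume that the constant levels $\lambda$ are reduced. Since $\Gamma(Z)\le sq^{-\lambda}$, we have $b\ge q^{-\lambda}$. This settles $\lambda\le0$. It also settles $s=2$ by Lemma~\ref{lem:rules}(a) and (b), because the two subspaces then meet in dimension $T(V)\ge\lambda$.

Let $s\ge3$ and $\lambda\ge1$. For every $j$,
\[
 h_j\ge T(V)-T(V\setminus\{j\})\ge\lambda+1 .
\]
Fix a user $i$ and an affine hyperplane $A$ of $Z_i$ that misses $0$. For $v\in A$, let $Z_v'$ be obtained from $Z/v$ by fusing $J(v)$.

For $j\ne i$, the set $A\cap Z_{ij}$ is empty or an affine hyperplane of $Z_{ij}$. So $j\in J(v)$ with probability at most $q^{\dim Z_{ij}-h_i}$. In that case the images of $Z_i$ and $Z_j$ meet in dimension $\dim Z_{ij}-1$. Lemma~\ref{lem:rules} now gives
\begin{align}
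 \beta(Z)&\le q^{1-h_i}+(s-1)q^{1-h_i}+\E_v\,\beta(Z_v')\nonumber\\
 &\le2n(q-1)q^{-h_i}+\E_v\,\beta(Z_v').\label{eq:first}
\end{align}

The constant levels $\lambda$ are admissible for $Z_v'$. Indeed, let $\Pat\ne\{V\}$ have $J(v)$ inside one block. For $Z$, the value of \eqref{eq:slack} is at least the number of non-singleton blocks. By \eqref{eq:quot}, passing to $Z/v$ lowers the entropies of $V$ and of the block that contains $J(v)$ by one each. Any other block loses at most one, and loses nothing if it is a singleton.

By \eqref{eq:first}, it remains to show $\beta(Z_v')\le b-2n(q-1)q^{-h_i}$ for each $v$. If $\nu=\nu(v)$ is zero, this is the induction hypothesis, since $\Gamma(Z/v)=\Gamma(Z)+(q-1)q^{-h_i}$. If $\nu\ge1$, then
\[
 \beta(Z_v')\le5n(s-1-\nu)q^{-\lambda}-2n\sum_{j\notin J(v)}q^{-h_j}.
\]
This holds by induction if $J(v)\ne V$, and both sides vanish otherwise. The claim follows because
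\[
 \sum_{j\in J(v)}q^{-h_j}+(q-1)q^{-h_i}\le(\nu+q)q^{-\lambda-1}\le2\nu q^{-\lambda}.
\]
\end{IEEEproof}

\subsection{Broadcast or Fuse}

Set
\[
 M=128g^3q^{2g+1},\qquad K=9gM .
\]

\begin{lemma}\label{lem:dich}
Let $2\le s\le n$ and let $\lambda>g$ be an integer. Suppose $h_i\ge\lambda$ for all $i$ and $\dim Z_{ij}\le\lambda$ for all $i\ne j$. Then at least one of the following holds.
\begin{enumerate}[(A)]
\item There are a user $i$ and an affine subspace $A\subseteq Z_i\setminus\{0\}$ with $\dim A\ge h_i-g$ such that, for $v$ uniform on $A$,
\[
 \E_v\,\nu(v)\le q^{\lambda-h_i-1}/16 .
\]
\item There is $\Qat\in\Pi(V)$ with $|\Qat|\le3s/4$ and
\[
 \beta(Z)\le Ksq^{-\lambda}+\beta(Z^\Qat).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $d_{ij}=\lambda-\dim Z_{ij}\ge0$. For $\tau=1,\dotsc,g$, define the band
\[
 B_{i\tau}=\{j\ne i\colon(\tau-1)g\le d_{ij}<\tau g\}.
\]
The users outside all bands of $i$ matter little. Since $g^2-g-1\ge\log_q n+5$,
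\begin{equation}\label{eq:far}
 \sum_{j\ne i\colon d_{ij}\ge g^2}q^{-d_{ij}}\le nq^{-g^2}\le q^{-g-1}/32 .
\end{equation}

\emph{Sampling.} For each $\tau$, form $S_\tau\subseteq V$ by including every user independently with probability $\pi_\tau=\min\{1,Mq^{-\tau g}\}$. This experiment does not involve $\varphi$. Let
\[
 U_{i\tau}=\sum_{j\in B_{i\tau}\cap S_\tau}Z_{ij}\ \subseteq Z_i .
\]
Call $i$ \emph{covered} if $\dim U_{i\tau}\ge\lambda-g$ for some $\tau$. Let $\mu_i=0$ if $i$ is covered, and otherwise let
\[
 \mu_i=\sum_{\tau=1}^g\ \sum_{j\in B_{i\tau}\colon Z_{ij}\not\subseteq U_{i\tau}}q^{-d_{ij}}.
\]

We bound $\E\mu_i$ by the argument of the sampling lemma in \cite{KKT}. A band with $\pi_\tau=1$ contributes nothing. For any other band, reveal membership in $S_\tau$ for the users of $B_{i\tau}$ one at a time. Let $U$ be the sum of the $Z_{ij}$ sampled so far. Call the next user $j$ \emph{fresh} if $\dim U<\lambda-g$ and $Z_{ij}\not\subseteq U$. The first sampled fresh user makes $\dim U>\lambda-g^2$, and each later one increases $\dim U$. So at most $g^2$ fresh users are sampled. Freshness is decided before membership is revealed, so the expected number of fresh users is at most $g^2/\pi_\tau$. If $i$ is not covered, every $j$ counted in $\mu_i$ was fresh. Hence
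\[
 \E\mu_i\le\sum_{\tau=1}^g\frac{g^2q^{\tau g}}{M}\,q^{-(\tau-1)g}=\frac{g^3q^g}{M}=\frac{q^{-g-1}}{128},
\]
and by Markov's inequality
\begin{equation}\label{eq:markov}
 \Pr[\mu_i>q^{-g-1}/32]\le1/4 .
\end{equation}

\emph{Case 1: in some outcome, a user $i$ is not covered and has $\mu_i\le q^{-g-1}/32$.} Fix this outcome. The $g$ subspaces $U_{i\tau}$ have codimension above $g$ in $Z_i$, and $g<q^g$. So some $v_0\in Z_i$ lies in none of them. For each $\tau$, choose a form $\psi_\tau$ on $Z_i$ that vanishes on $U_{i\tau}$ and has $\psi_\tau(v_0)=1$. Let
\[
 A=\{v\in Z_i\colon\psi_1(v)=\dotsb=\psi_g(v)=1\}.
\]
Then $\dim A\ge h_i-g$, and $A$ misses $0$ and every $U_{i\tau}$. A uniform $v\in A$ lies in $Z_j$ with probability at most
\[
 |Z_{ij}|/|A|\le q^{\lambda-h_i+g}q^{-d_{ij}}.
\]
This probability is zero if $Z_{ij}$ is contained in some $U_{i\tau}$. Summing over $j\ne i$ and using \eqref{eq:far} gives
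\[
 \E_v\,\nu(v)\le q^{\lambda-h_i+g}\big(\mu_i+q^{-g-1}/32\big),
\]
which proves (A).

\emph{Case 2: there is no such outcome.} By \eqref{eq:markov}, each user is uncovered with probability at most $1/4$. So at least $s/2$ users are covered with probability at least $1/2$. The sum $\sum_\tau|S_\tau|q^{\tau g}$ has mean at most $gMs$, so it exceeds $4gMs$ with probability at most $1/4$. Fix an outcome in which at least $s/2$ users are covered and this sum is at most $4gMs$.

For each $\tau$, form a graph on $S_\tau$ by joining $j$ and $j'$ whenever both belong to $B_{i\tau}$ for some $i$. Take a spanning forest. For each of its edges $jj'$, choose such an $i$ and put $Z_{ij}$ and $Z_{ij'}$ on a list. This lists at most $2|S_\tau|$ subspaces, each of dimension above $\lambda-\tau g$. For each covered $i$, also list one $U_{i\tau(i)}$ of dimension at least $\lambda-g$. By Lemma~\ref{lem:rules}(a), $\varphi$ maps all listed subspaces onto $\F_q^k$ except with probability at most
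\begin{equation}\label{eq:cost}
 (8gM+q^g)sq^{k-\lambda}\le Ksq^{k-\lambda}.
\end{equation}

Suppose it does, and let $p$ be a motion. By Lemma~\ref{lem:rules}(b), $p$ is constant on each component of each forest. So it is constant on every set $B_{i\tau}\cap S_\tau$, since that set is a clique of the graph. Let $i$ be covered. Then $B_{i\tau(i)}\cap S_{\tau(i)}$ is nonempty, because $\lambda>g$; let $j(i)$ be its first member. On $U_{i\tau(i)}$, the witness equals both $p_i\circ\varphi$ and $p_{j(i)}\circ\varphi$. Hence $p_i=p_{j(i)}$.

Let $\Qat$ consist of the components of the graph on $V$ with edges $\{i,j(i)\}$. It does not depend on $\varphi$. At least $s/2$ users lie in blocks of size at least two, so $|\Qat|\le3s/4$. Lemma~\ref{lem:rules}(c) and \eqref{eq:cost} prove (B).
\end{IEEEproof}

\subsection{The Second Bound}

\begin{proposition}\label{prop:second}
If $2\le s\le n$ and $\ell$ is admissible, then
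\[
 \beta(Z)\le8qK\Psi(\ell)-K\Gamma(Z).
\]
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: balancing the levels.} We may replace $\ell$ by any admissible levels whose potential $\Psi$ is no larger. If at any point the levels are not reduced, Lemma~\ref{lem:levels}(c) and induction finish the proof.

Fix a user $o$ of minimum level. Suppose $\ell$ is reduced and $\ell_{j'}\ge\ell_j+2$ for some $j,j'\ne o$. Raise $\ell_j$ by one and lower $\ell_{j'}$ by one. Then $o$ still has minimum level, $\Lambda(V)$ is unchanged, and each $\Lambda(C)$ drops by at most one. The new levels are admissible by Lemma~\ref{lem:levels}(a), and $\Psi$ has not increased, by convexity. Each such move lowers $\sum_i\ell_i^2$, so the process ends. Then raise $\ell_o$ to the least of the other levels, which changes neither $\Lambda$ nor $\Psi$.

We may thus assume that $\ell$ is reduced and that all levels lie in $\{\lambda,\lambda+1\}$, where $\lambda=\ell_o$.

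\emph{Step 2: small cases.} We have $\Psi(\ell)\ge sq^{-\lambda-1}/2$ and $\Gamma(Z)\le sq^{-\lambda}$. So the claimed bound is at least $3Ksq^{-\lambda}$. This settles $\lambda\le g$, since $K\ge q^g$. It also settles $s=2$, where the two subspaces meet in dimension $T(V)\ge\Lambda(V)\ge\lambda$.

Let $s\ge3$ and $\lambda>g$. As $\ell$ is reduced,
\[
 \dim Z_{ij}=T(\{i,j\})\le\Lambda(\{i,j\})-1\le\lambda .
\]
So Lemma~\ref{lem:dich} applies.

\emph{Step 3: fusing.} Suppose (B) holds. Passing to $\ell^\Qat$ removes $s-|\Qat|\ge s/4$ terms from $\Psi$, each at least $q^{-\lambda-1}$. Also $\beta(Z^\Qat)\le8qK\Psi(\ell^\Qat)$, by induction if $|\Qat|\ge2$ and trivially otherwise. Hence
\begin{align*}
 \beta(Z)&\le Ksq^{-\lambda}+8qK\Psi(\ell)-2Ksq^{-\lambda}\\
 &\le8qK\Psi(\ell)-K\Gamma(Z).
\end{align*}

\emph{Step 4: broadcasting.} Suppose (A) holds. Fix $v\in A$, and write $J=J(v)$ and $\nu=\nu(v)$. Let $J'=J\setminus\{o\}$ if $o\in J$, and $J'=J\setminus\{i\}$ otherwise. Then $|J'|=\nu$ and $o\notin J'$. Obtain $\ell'$ from $\ell$ by lowering the levels in $J'\cup\{o\}$ by one. We claim that $\ell'$ is admissible for $Z/v$.

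Let $\Lambda',T',\sigma'$ refer to $(Z/v,\ell')$. By \eqref{eq:quot},
\[
 T'(C)=T(C)-|C\cap J|+\mathbf 1[v\in Z_C].
\]
Moreover,
\[
 \Lambda'(C)\ge\Lambda(C)-|C\cap J'|.
\]
If $o\notin C$, this is because only $|C\cap J'|$ levels in $C$ drop. If $o\in C$, it holds with equality, because $o$ has minimum level both before and after. It follows that $\sigma'(V)=\sigma(V)\le0$, and that $\sigma'(C)\ge\sigma(C)-1\ge0$ whenever $2\le|C|<s$. Lemma~\ref{lem:levels}(a) proves the claim.

The level of $o$ does not enter $\Psi$, and $h_i$ has dropped by one. So
\begin{align*}
 \Psi(\ell')&\le\Psi(\ell)+(q-1)\nu q^{-\lambda},\\
 \Gamma(Z/v)&\ge\Gamma(Z)+(q-1)q^{-h_i}.
\end{align*}
The source $Z/v$ has $s$ users and smaller total entropy. By induction and Lemma~\ref{lem:rules}(d),
\begin{multline*}
 \beta(Z)\le8qK\Psi(\ell)-K\Gamma(Z)+q^{g-h_i}\\
 +(q-1)K\big(8q^{1-\lambda}\,\E_v\,\nu(v)-q^{-h_i}\big).
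\end{multline*}
By (A), the last bracket is at most $-q^{-h_i}/2$. Since $K\ge2q^g$, the last two terms have a nonpositive sum.
\end{IEEEproof}

For constant levels $\lambda$ we have $\Psi=(s-1)q^{-\lambda}$, and $8qK=9216g^4q^{2g+2}$. So Propositions~\ref{prop:first} and~\ref{prop:second} give \eqref{eq:goal}. With Lemma~\ref{lem:rigid}, this proves Theorem~\ref{theo:kernel}.

\section{Proof of Corollary~\ref{cor:Dil}}\label{app:Dil}

If $|X|=1$, the claim is $\dim(Z_X\cap\ker\varphi)\ge H(X)-k$, which always holds. Let $|X|\ge2$, and let $\delta=f_\lambda(X)-\hat f_\lambda(X)$. This is a nonnegative integer, and it is zero exactly when $\lambda\le I(X)$.

If $\delta>0$, the coarsest minimizer of \eqref{eq:Dil} has at least two blocks. So some users $i,j$ are separated by every minimizer. Enlarge the ambient space by a new basis vector $u$, and add $u$ to both $Z_i$ and $Z_j$. The sum in \eqref{eq:Dil} grows by two for the partitions that separate $i$ from $j$, and by one for all others. By integrality, $\hat f_\lambda(X)$ grows by two. As $f_\lambda(X)$ grows by one, their difference drops by one. After $\delta$ such steps we reach a source $Z'$ on $X$ to which \eqref{eq:goal} applies.

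Extend $\varphi$ uniformly to the new vectors. It is rigid for $Z'$ with probability at least $1-(|X|-1)Lq^{k-\lambda}$; assume that it is. Let $p$ be a motion of $Z|_X$ that satisfies the $\delta$ linear equations $p_i(\varphi(u))=p_j(\varphi(u))$, one for each step. Its witness extends by $x(u)=p_i(\varphi(u))$, so $p$ is a motion of $Z'$ and is constant. The motions of $Z|_X$ therefore form a space of dimension at most $k+\delta$.

A motion determines the restriction of its witness to $Z_X$ linearly. Every form on $Z_X$ that vanishes on $Y_X(\ker\varphi)$ arises in this way. Hence
\[
 \dim Y_X(\ker\varphi)\ge H(X)-k-\delta=\hat f_\lambda(X)+\lambda-k .
\]

\end{document}
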